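# NEWTON'S METHOD HAS NO OPTIMAL CLOSED-FORM CONVERGENCE CRITERION UNDER CENTER-LIPSCHITZ CONDITIONS ON $F'$ AND $F^{(m)}$, $m\ge 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout analyzed Newton's method by combining center-Lipschitz conditions on the first and second Fréchet derivatives, and pointed to an extension to $m$ derivatives. We show that for $m\ge4$ this extension has no optimal closed form. For operators defined on a whole real Banach space, neither the best convergence threshold nor the best bound on the location of a solution is definable, as a function of the constants, in any o-minimal structure. If the $m$-th derivative is Lipschitz, the same holds for $m\ge3$. The proof determines the threshold to first order near the Kantorovich case in terms of an optimal control problem. In the remaining cases, assuming $F'''(x_0)=0$ if $m=3$, we find the best location bound, which is semialgebraic.

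**MSC 2020.** 65J15, 47J25, 49M15, 49K15, 03C64.

**Keywords.** Newton's method, Banach space, semilocal convergence, center-Lipschitz conditions, majorizing sequence, chattering, o-minimal structure.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be real Banach spaces and let $F:\mathcal X\to\mathcal Y$ be $m$ times Fréchet differentiable, $m\ge2$. We ask how far one can weaken the conditions under which a solution of

$$F(x)=0 \tag{1.1}$$

is found by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Suppose that $\Gamma=F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ and

$$\|\Gamma F(x_0)\|\le\eta,\qquad \|\Gamma F^{(i)}(x_0)\|\le c_i\quad(2\le i\le m). \tag{1.3}$$

Kantorovich's condition is $L\eta\le\frac12$, where $L$ is a Lipschitz constant of $\Gamma F'$ [10]. For $m=2$, Huang [9] and Gutiérrez [8] assumed instead, respectively,

$$\|\Gamma(F^{(m)}(x)-F^{(m)}(y))\|\le a\|x-y\|\quad\text{for all }x,y, \tag{H}$$

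$$\|\Gamma(F^{(m)}(x)-F^{(m)}(x_0))\|\le a\|x-x_0\|\quad\text{for all }x. \tag{G}$$

Higher derivatives and more general moduli of continuity are treated in [1], [4], [7]. Under either hypothesis, Kantorovich's majorant principle gives convergence if

$$\eta-t+\sum_{i=2}^m\frac{c_it^i}{i!}+\frac{at^{m+1}}{(m+1)!}\quad\text{has a positive root.} \tag{1.4}$$

This condition is semialgebraic. When $c_3=\dots=c_m=0$ it is also optimal, as the function $x-\eta-c_2x^2/2-a|x|^{m+1}/(m+1)!$ shows.

Argyros and Hilout [2] added to (1.3) and (G), for $m=2$, the center-Lipschitz condition

$$\|\Gamma(F'(x)-F'(x_0))\|\le b\|x-x_0\|\quad\text{for all }x. \tag{1.5}$$

They obtained an explicit criterion which in some cases locates the solution more precisely, and noted in [2, Remark 8] that the results extend to general $m$. Condition (1.5) has led to a succession of weaker explicit criteria; see also [3]. We show that, for higher derivatives, no explicit criterion can end this succession.

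Fix $m$ and one of the cases (G), (H). Write $p=(a,b,c_2,\dots,c_m)$, where $a,b,c_2>0$ and $c_3,\dots,c_m\ge0$. Call $F$ *admissible* for $(p,\eta)$ if it satisfies (1.3), (1.5) and the chosen condition. The best possible results are described by two functions:

- $\eta^\star(p)$ is the supremum of those $\eta$ for which (1.2) is well defined and converges to a solution for every admissible $F$.
- $\rho(p,\eta)\le\infty$ is the supremum, over admissible $F$, of the distance from $x_0$ to the solution set.

We say that a set or function has *closed form* if it is definable, with real parameters, in some o-minimal expansion of the real field [5]. By [6], this includes everything described by finitely many arithmetic operations, roots of polynomials, exponentials, logarithms, inequalities and quantifiers over real numbers. We use three standard facts from [5]. Suprema, limits and derivatives preserve definability. A definable subset of $\mathbb R$ has finitely many components. A definable function of one variable is continuous and monotone between finitely many points.

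We fix $\kappa\in[0,1]$ and approach the Kantorovich case along the curves

$$p(\varepsilon,\delta):\quad a=\varepsilon,\quad b=1,\quad c_2=1-\varepsilon\delta,\quad c_3=\dots=c_m=\kappa\varepsilon^2, \tag{1.6}$$

where $\delta>0$ and $0<\varepsilon<1/\delta$. The results are as follows.

(a) For every $m\ge2$ we have $\eta^\star(p(\varepsilon,\delta))=\frac12+\varepsilon W(\delta)+o(\varepsilon)$ as $\varepsilon\to0$, where $W$ is the value of a scalar control problem (Theorem 5).

(b) For $m\ge4$ in case (G), and $m\ge3$ in case (H), neither $\eta^\star$ nor $\rho$ has closed form. Every closed-form function differs from $\eta^\star$ already at first order in $\varepsilon$, for an interval of values of $\delta$ (Theorem 6, the main result).

(c) In the other cases $W$ is semialgebraic, and so is $\rho$, provided $c_3=0$ when $m=3$ (Proposition 7).

The control problem has a state constraint. Robbins [13] showed that a state constraint of third order can force infinitely many contacts with the boundary, a form of chattering. An infinite-horizon, third-order version of our problem, with other initial data, is solved in [14]. Here we need to know how the optimal *value* depends on the horizon, for every order at least three. We obtain this by counting sign changes, a classical technique in spline theory [11].

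## 2. SHARP SEMILOCAL ANALYSIS OF NEWTON'S METHOD

Put $k=m-1$ in case (G) and $k=m$ in case (H), and let $w(s)=s^{m-k}$. The cases in (b) are those with $k\ge3$.

A *control* is a measurable function $u$ on $[0,\infty)$ with $|u|\le w$. Let $I$ denote integration from $0$. For $\delta>0$ define

$$y[u](s)=\delta s+(I^ku)(s),\qquad K_\delta=\{y[u]:\ y[u]\ge0\text{ on }[0,\infty)\},$$

$$V(t,\delta)=\min_{y\in K_\delta}\int_0^ty(s)\,ds,\qquad W(\delta)=V(1,\delta). \tag{2.1}$$

By weak-* compactness of the controls, $K_\delta$ is compact for $C^{k-1}$ convergence on bounded intervals. Hence the minimum exists and is continuous in $t$. Write $V(t)=V(t,1)$. The substitution $y(s)\mapsto t^{-m}y(ts)$ gives

$$V(t)=t^{m+1}W(t^{1-m}). \tag{2.2}$$

Since $I^kw=s^m/m!$, there is $s_0>0$ such that every $y[u]$ is positive on $(0,s_0]$. Given $T_0>0$, there is also $R>\max\{s_0,T_0\}$ such that

$$u=w\text{ on }[T_0,\infty)\quad\Longrightarrow\quad y[u]^{(i)}>0\text{ on }[R,\infty)\quad(0\le i<k). \tag{2.3}$$

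Indeed, beyond $T_0$ such a function is $s^m/m!$ plus a polynomial of lower degree with bounded coefficients.

Let $S(f)$ be the number of sign changes of a piecewise polynomial $f$ on a given bounded interval, ignoring zeros and values at jumps. If $f$ is continuous and not identically zero, the mean value theorem gives

$$S(f')\ge S(f)-1+\#\{\text{endpoints at which }f\text{ vanishes}\}. \tag{2.4}$$

In the first two lemmas $\delta=1$. A minimizer for the horizon $t$ is *normal* if its control equals $w$ on $(t,\infty)$. Any minimizer can be made normal without changing it on $[0,t]$, because increasing $u$ increases $y[u]$. Let $P$ be the set of $t>0$ for which some minimizer satisfies $y(t)>0$.

**Lemma 1.** *Let $k\ge3$. For $t\in P$ there is a unique normal minimizer $y_t$, and it has a finite number $N(t)$ of zeros in $(0,t)$. The function $V$ is continuously differentiable, $P=\{t>0:V'(t)>0\}$, and $N$ is locally constant on $P$.*

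*Proof.* **Multipliers.** Fix $T_0$, take $R$ from (2.3), and let $t\le T_0$. The minimum is unchanged if $y\ge0$ is imposed only on $[s_0,R]$, since replacing $u$ by $w$ after $t$ then produces an element of $K_1$. This constraint, with values in $C[s_0,R]$, holds strictly for $u=0$. The Lagrange multiplier theorem for strictly feasible convex programs [12, §8.3] therefore gives a finite measure $\mu\ge0$ on $[s_0,R]$ such that

$$\int_0^ty[u]\,ds-\int y[u]\,d\mu\ge V(t)\quad\text{for every control }u. \tag{2.5}$$

Call any such $\mu$ a *multiplier* for $t$. Taking $u=0$ gives $\int s\,d\mu\le t^2/2$. Thus, if $t_n\to t$, any multipliers for $t_n$ have a subsequence converging weakly to a multiplier for $t$.

By (2.5), every minimizer vanishes on the support of $\mu$ and minimizes the left side. That side equals a constant plus $\int\lambda u$, where

$$\lambda(\sigma)=\frac{(t-\sigma)_+^k}{k!}-\int\frac{(s-\sigma)_+^{k-1}}{(k-1)!}\,d\mu(s).$$

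Hence the control of every minimizer satisfies

$$u=-w\operatorname{sgn}\lambda\quad\text{a.e. on }\{\lambda\ne0\}. \tag{2.6}$$

Suppose that $\mu$ has finite support, with $n$ atoms in $(0,t)$. On $(0,t)$ the function $\lambda$ then has finitely many polynomial pieces, each of degree exactly $k$. So (2.6) determines $u$ there.

Moreover,

$$(-1)^{k-1}\lambda^{(k-1)}(\sigma)=(t-\sigma)_+-\mu((\sigma,R]).$$

This function decreases on each of the $n+1$ intervals into which the atoms divide $(0,t)$, and it is nonpositive after $t$. If $\mu([t,R])=0$, it is positive on the last of these intervals and zero after $t$. Since $\lambda,\dots,\lambda^{(k-2)}$ vanish at $R$, (2.4) gives, on $(0,R)$,

$$S(\lambda)\le2n+1,\qquad\text{and}\qquad S(\lambda)\le 2n\ \text{ if }\mu([t,R])=0. \tag{2.7}$$

**Uniqueness and differentiability.** Let $y$ be a normal minimizer with $y(t)>0$. If its zeros accumulated at some $z<t$, then $y,\dots,y^{(k-1)}$ would vanish at $z$. Replacing $y$ by zero after $z$ would lower the cost, which is impossible. After $t$, the function $y$ is a nonzero polynomial.

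So $y$ has finitely many zeros, and every multiplier has finite support. By (2.6), all minimizers agree on $[0,t]$.

It follows that, for every $t>0$, the value $v(t)=y(t)$ is independent of the minimizer $y$. Limits of minimizers are minimizers, so $v$ is continuous. If $y,\tilde y$ are minimizers for $t<\tilde t$, then

$$\int_t^{\tilde t}\tilde y\le V(\tilde t)-V(t)\le\int_t^{\tilde t}y.$$

Since $K_1$ is locally equicontinuous, $V'=v$. In particular $P=\{V'>0\}$ is open.

**The zeros.** Let $t\in P$, $y=y_t$ and $N=N(t)$. Let $\mu$ be any multiplier, with $n\le N$ atoms in $(0,t)$. We claim that

$$\mu(\{z\})>0\quad\text{and}\quad y''(z)>0\quad\text{at every zero }z\in(0,t)\text{ of }y. \tag{2.8}$$

Put $\Delta=(0,t)$ if $\mu([t,R])=0$, and $\Delta=(0,R)$ otherwise. Let $M$ be the number of zeros of $y$ in $\Delta$. In the second case the last atom $t'$ lies in $(t,R)$, we have $\lambda<0$ on $[t,t')$, and $u=w$ after $t$. Counting on $\Delta$, we obtain from (2.6) and (2.7) that

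$$\text{either}\quad M=N,\ \ S(u)\le2n,\qquad\text{or}\quad M\ge N+1,\ \ S(u)\le2n+1. \tag{2.9}$$

The function $y$ rises and falls before each of its $M$ zeros, and rises after the last. Thus $S(y')\ge2M$ and $S(y'')\ge2M-1$. Since $y''(0)=\dots=y^{(k-1)}(0)=0$, (2.4) gives

$$S(u)\ge S(y''')\ge S(y'')\ge2M-1.$$

Both alternatives in (2.9) now force $n=N$. This proves the first part of (2.8).

Next, $y''$ takes a negative value between each rise and the following fall. It takes positive values arbitrarily close to each zero of $y$, on both sides. Starting at $s=0$, it therefore takes successive values with signs $0,-,+,\dots,-,+$, with $M$ pairs $-,+$.

If $y''(z)=0$ at one of the zeros, the corresponding $+$ can be replaced by $+,0,+$. The resulting values fall and rise alternately $2M+2$ times. Hence $S(u)\ge S(y''')\ge2M+1$, contrary to (2.9). This proves (2.8).

**Local constancy.** Let $t_n\to t\in P$. By compactness and uniqueness, $y_{t_n}\to y_t$ in $C^2$ on bounded intervals. For large $n$, all zeros of $y_{t_n}$ in $(0,t_n)$ lie in small disjoint neighborhoods of the $N(t)$ zeros of $y_t$. By (2.8), the nonnegative function $y_{t_n}$ is strictly convex in each neighborhood, so it has at most one zero there.

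Along a subsequence, multipliers for $t_n$ converge to a multiplier for $t$. By (2.8), they eventually give positive mass to each neighborhood, which must then contain a zero of $y_{t_n}$. So $N(t_n)=N(t)$ along a subsequence. Since the sequence was arbitrary, $N$ is locally constant. □

**Lemma 2.** *Let $k\ge3$. Then $N$ is unbounded on $P$. Consequently $P$ has infinitely many components, and $W$ does not have closed form.*

*Proof.* The set $P$ contains $(0,s_0)$. Suppose that $N\le N_0$ on $P$, and put $T=\sup P$.

First let $T=\infty$, and take $t\in P$ with $t\ge2$. By (2.6) and (2.7), the interval $[t/2,t]$ contains an interval of length $l=t/(4N_0+4)$ on which $y_t^{(k)}$ has one sign and modulus at least $1$. Integrating by parts $k$ times against a fixed nonnegative bump function, rescaled to this interval, gives $V(t)\ge C_kl^{k+1}$ with $C_k>0$. For large $t$ this contradicts $V(t)\le t^2/2$.

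Now let $T<\infty$. By Lemma 1, $V$ is constant on $[T,\infty)$. A minimizer $y=y[u]$ for $T+1$ is therefore a minimizer for $T$ and vanishes on $[T,T+1]$. Thus

$$y(T)=y'(T)=\dots=y^{(k-1)}(T)=0. \tag{2.10}$$

Let $\mu$ be a weak limit of multipliers for $t_n\in P$, where $t_n\uparrow T$. It is a multiplier for $T$, and its support has $n\le N_0$ points in $(0,T)$. It has no mass after $T$, because by (2.10) the normal minimizer obtained from $y$ is positive there.

By (2.6) and (2.7), $S(u)\le2n+1$ on $(0,T)$, and $y$ consists there of finitely many nonzero polynomial pieces. Let $M\ge n$ be its number of zeros in $(0,T)$.

The function $y$ rises and falls on each of the $M+1$ intervals between its zeros in $[0,T]$, so $S(y')\ge2M+1$. Since $y'(T)=0$, also $S(y'')\ge2M+1$. Because $k\ge3$, the function $y''$ vanishes at both endpoints. Hence

$$S(u)\ge S(y''')\ge2M+2>2n+1,$$

a contradiction.

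Thus $N$ is unbounded. It is constant on each component of $P=\{V'>0\}$, so there are infinitely many components. Therefore $V$ does not have closed form, and by (2.2) neither does $W$. □

The next lemma supplies the functions used in our counterexamples.

**Lemma 3.** *Let $m\ge2$ and $\delta,\gamma>0$. There is $y\in K_\delta$ with a continuous control such that $\int_0^1y<W(\delta)+\gamma$ and $y(s)/s$ is bounded on $(0,\infty)$.*

*Proof.* Let $u_0$ be an optimal control for the horizon $1$, and take $R$ from (2.3) with $T_0=1$. For small $\theta>0$, the function $y[(1-\theta)u_0]$ has cost less than $W(\delta)+\gamma$ and is at least $\theta\delta s$.

Choose a continuous control $u$ that equals $w$ on $[1,R]$, is nonnegative after $R$, vanishes after $R+1$, and is close to $(1-\theta)u_0$ in $L^1(0,1)$. If it is close enough, $y=y[u]$ satisfies the cost bound and is positive on $[s_0,R]$. It is positive on $(0,s_0]$ automatically, and after $R$ because $y(R),\dots,y^{(k-1)}(R)>0$.

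Beyond $R+1$, the function $y$ is a polynomial of degree at most $\max\{k-1,1\}$. This suffices if $k\le2$. If $k\ge3$, multiply $y$ by $\chi(s/A)$, where $\chi\ge0$ is smooth, equals $1$ on $[0,1]$ and vanishes after $2$. The new control is $O(1/A)$ on $[A,2A]$, so the product has all the required properties for large $A$. □

We use Kantorovich's theorem [10] in the following form. Suppose that $\|F'(x)^{-1}\|\le1/d$, $\|F(x)\|\le r$ and $2Lr\le d^2$. Let $\tau^\star$ be the smaller root of $r-d\tau+L\tau^2/2$, and suppose that $F'$ is $L$-Lipschitz on the closed ball $\overline U(x,\tau^\star)$. Then the Newton iterates $z_i$ from $x$ stay in this ball and converge to a zero $z^\star$. Moreover $\|z^\star-z_i\|\le\tau^\star-\tau_i$, where $\tau_i$ are the Newton iterates of the polynomial from $0$.

**Lemma 4.** *Let $C\ge0$, $\gamma>0$ and $0<t_0<1$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Let $G$ be a twice Fréchet differentiable map from a neighborhood of the closed unit ball of $\mathcal X$ into $\mathcal X$. Assume that on this ball*

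$$\|G(0)\|\le\tfrac12+C\varepsilon,\qquad\|G'(x)\|\le\|x\|,\qquad\|G''(x)\|\le L:=1+2\varepsilon, \tag{2.11}$$

$$\|G(x)\|\le\tfrac12(1+\|x\|^2)-\gamma\varepsilon\quad\text{whenever }\|x\|\ge t_0. \tag{2.12}$$

*Then Newton's method for $F(x)=x-G(x)$, started at $0$, is well defined, stays in the ball and converges to a zero of $F$.*

*Proof.* We may assume $L\le2$. Say that a pair of positive numbers $(d,r)$ *bounds* $x$ if $\|x\|\le1-d$ and $\|F(x)\|\le r$. In this case $\|F'(x)^{-1}\|\le1/d$. Define the *excess* of the pair by

$$E=r-\frac{d^2}{2L}.$$

By Kantorovich's theorem, it suffices to reach an iterate bounded by a pair with $E\le0$. The pair $(1,\frac12+C\varepsilon)$ bounds $0$ and has $0<E\le(C+1)\varepsilon$. We shall remove this excess in blocks of steps.

**Step 1: majorizing sequences.** Let $(d,r)$ bound an iterate $x$, and let $j\ge1$ satisfy

$$0<LE\le4^{-j-1}d^2. \tag{2.13}$$

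For $0\le\theta\le d$, set

$$F_\theta(z)=F(z)+\theta(z-x),\qquad\psi_\theta(\tau)=r-(d+\theta)\tau+\tfrac L2\tau^2.$$

Let $z_i(\theta)$ and $\tau_i(\theta)$ be their Newton iterates from $x$ and $0$, respectively.

The numbers $d_i=d-L\tau_i(0)$ satisfy $d_{i+1}=d_i/2-LE/d_i$. Induction and (2.13) give $d_i^2\ge4^{-i}d^2-\frac43LE>2LE$ for $i\le j$. Hence

$$2^{-i-1}d\le d_i\le2^{-i}d\qquad(i\le j). \tag{2.14}$$

The steps $\sigma_i=\tau_{i+1}-\tau_i$ satisfy

$$\sigma_0=\frac r{d+\theta},\qquad\sigma_i=\frac{L\sigma_{i-1}^2}{2(d+\theta-L\tau_i)}.$$

It follows that $0\le\tau_i(\theta)\le\tau_i(0)<d/L$ for $i\le j$. Induction using (2.11) now shows that $z_0,\dots,z_j$ exist, lie in the open unit ball, and satisfy

$$\|z_i-z_{i-1}\|\le\sigma_{i-1},\qquad\|F_\theta(z_i)\|\le\psi_\theta(\tau_i),\qquad\|F_\theta'(z_i)^{-1}\|\le\frac1{d+\theta-L\tau_i}.$$

In particular, with $r_j=\psi_0(\tau_j(0))$, the pair $(d_j,r_j)$ bounds the Newton iterate $z_j(0)$ of $F$. Its excess is again $E$.

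Differentiating the two Newton recursions in $\theta$ gives

$$F_\theta'(z_i)\dot z_{i+1}=-(z_{i+1}-x)+G''(z_i)(\dot z_i,z_{i+1}-z_i),$$

$$(d+\theta-L\tau_i)\dot\tau_{i+1}=-\tau_{i+1}+L\dot\tau_i\sigma_i.$$

By induction, $\|\dot z_i\|\le-\dot\tau_i$. Therefore

$$\|z_j(0)-z_j(d)\|\le\tau_j(0)-\tau_j(d). \tag{2.15}$$

**Step 2: the gain in one block.** Assume that

$$0<E\le(C+1)\varepsilon,\qquad d\le d_*:=\min\{1-t_0,\sqrt{\gamma/2}\},\qquad\Lambda:=\ln(d^2/\varepsilon)\ge\Lambda_0. \tag{2.16}$$

Here $\Lambda_0$ is a sufficiently large constant depending only on $C$ and $\gamma$. Choose $j$ with $2\Lambda\le2^j<4\Lambda$. Then (2.13) holds, because $4^{-j-1}d^2>\varepsilon e^\Lambda/(64\Lambda^2)$.

Since $\psi_d(d/L)<0$ and the roots of $\psi_d$ have sum $4d/L$, these roots satisfy $\tau^\star<d/L$ and $3d/L<\tau^{\star\star}\le4d$. By Kantorovich's theorem, $F_d$ has a zero $z^\star\in\overline U(x,\tau^\star)$ with

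$$\|z^\star-z_j(d)\|\le\tau^\star-\tau_j(d)=(\tau^{\star\star}-\tau_j(d))\Big(\frac{\tau^\star}{\tau^{\star\star}}\Big)^{2^j}\le4de^{-2\Lambda}\le\frac{\gamma\varepsilon}{16d}. \tag{2.17}$$

Write $\|z^\star\|=1-d+\xi$, so that $\xi\le\tau^\star$. If $\xi\ge0$, we apply (2.12) to the identity $(1+d)z^\star=G(z^\star)+dx$ and get

$$\tfrac12d^2-2d\xi+\tfrac12\xi^2\ge\gamma\varepsilon.$$

Since $r>d^2/(2L)$, this gives $\psi_d(\xi)\ge\gamma\varepsilon-\varepsilon d^2\ge\gamma\varepsilon/2$. If $\xi<0$, we use instead $\psi_d(0)=r\ge d^2/4\ge\gamma\varepsilon/2$. As $|\psi_d'|\le2d$ on $[0,\tau^\star]$, in both cases

$$\xi\le\tau^\star-\frac{\gamma\varepsilon}{4d}.$$

Put $g=\gamma\varepsilon/(8d)$. Together with (2.15) and (2.17), the last estimate yields

$$\|z_j(0)\|\le1-d+\tau_j(0)-2g+2(\tau^\star-\tau_j(d))\le1-d_j-g.$$

Thus the pair $(d',r')=(d_j+g,r_j)$ also bounds $z_j(0)$.

By (2.14), $d/(8\Lambda)\le d_j\le d'\le d/2$. The new excess $E'$ and the number $\Lambda'=\ln(d'^2/\varepsilon)$ therefore satisfy

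$$E-E'\ge\frac{d_jg}L\ge\frac{\gamma\varepsilon}{128\Lambda},\qquad1\le\Lambda-\Lambda'\le2\ln(8\Lambda).$$

For large $\Lambda_0$ we have $\Lambda'\ge\Lambda/2\ge16$, and hence $\int_{\Lambda'}^\Lambda\frac{dv}{v\ln v}\le8/\Lambda$. Consequently

$$E-E'\ge\frac{\gamma\varepsilon}{1024}\,(\ln\ln\Lambda-\ln\ln\Lambda'). \tag{2.18}$$

**Step 3: summation.** Fix $n$ with $2^{-n}\le d_*$. For small $\varepsilon$, Step 1 applies to the initial pair with $j=n$. It gives a pair bounding $x_n$, with the same excess and with $2^{-n-1}\le d\le d_*$. The corresponding value $\Lambda_1$ of $\Lambda$ tends to infinity as $\varepsilon\to0$.

Repeat Step 2 as long as $E>0$ and $\Lambda\ge\Lambda_0$. The process stops, because $\Lambda$ drops by at least $1$ each time. If it stopped with $E>0$, summing (2.18) would give

$$C+1\ge\frac\gamma{1024}(\ln\ln\Lambda_1-\ln\ln\Lambda_0).$$

This is false for small $\varepsilon$. So the process stops with $E\le0$. □

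We can now determine the threshold to first order.

**Theorem 5.** *Let $m\ge2$, in either case (G) or (H), and let $\delta,\gamma>0$. For all sufficiently small $\varepsilon$, the following hold with $p=p(\varepsilon,\delta)$.*

*(i) If $\eta\le\frac12+\varepsilon(W(\delta)-\gamma)$, then for every admissible $F$ the sequence (1.2) is well defined, stays in $\overline U(x_0,1)$ and converges to a solution of (1.1).*

*(ii) If $\eta\ge\frac12+\varepsilon(W(\delta)+\gamma)$, then some admissible function $f:\mathbb R\to\mathbb R$ has no zero.*

*In particular,*

$$\eta^\star(p(\varepsilon,\delta))=\tfrac12+\varepsilon W(\delta)+o(\varepsilon)\qquad(\varepsilon\to0). \tag{2.19}$$

*Proof.* (i) Replace $F$ by $\Gamma F(x_0+\cdot)$ and put $G(x)=x-F(x)$. Integrating the bound on $G^{(m)}$ along rays gives $\|G''(x)\|\le1+2\varepsilon^2+\varepsilon$ on the unit ball. So (2.11) holds with $C=W(\delta)$ when $\varepsilon\le\frac12$. It remains to verify (2.12).

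For a unit vector $e$ and a functional $\ell$ of norm one, put

$$z(s)=\varepsilon^{-1}\big(s-\ell(G'(se)e)\big),\qquad0\le s<1/\varepsilon.$$

By (1.5), $z\ge0$. By (1.3) and (G) or (H),

$$z(s)=\delta's+\sum_{i=2}^{m-1}q_i\frac{s^i}{i!}+(I^ku)(s),\qquad\delta'\ge\delta,\quad|q_i|\le\varepsilon,\quad|u|\le w. \tag{2.20}$$

Here $u=z^{(m-1)}-z^{(m-1)}(0)$ in case (G), and $u=z^{(m)}$ a.e. in case (H).

The function $(\delta/\delta')z\le z$ has the same form, with $\delta$ in place of $\delta'$. As $\varepsilon\to0$, every sequence of such functions has a subsequence converging locally uniformly to an element of $K_\delta$. Hence, for small $\varepsilon$ and uniformly in $F$, $e$ and $\ell$,

$$\int_0^tz\ge V(t,\delta)-\frac\gamma3\qquad(0\le t\le1).$$

Choose $t_0\in(0,1)$ with $V(t,\delta)\ge W(\delta)-\gamma/3$ on $[t_0,1]$. For these $t$,

$$\ell(G(te))\le\eta+\frac{t^2}2-\varepsilon\int_0^tz\le\frac{1+t^2}2-\frac{\gamma\varepsilon}3.$$

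Taking the supremum over $\ell$ gives (2.12) with $\gamma/3$ in place of $\gamma$. Lemma 4 now applies.

(ii) It suffices to take $\eta=\frac12+\varepsilon(W(\delta)+\gamma)$. Let $y=y[u]$ be given by Lemma 3, put $Y=Iy$ and $x_0=0$, and define

$$f(x)=x-\eta-\frac{x^2}2+\varepsilon Y(|x|)=-\frac{(x-1)^2}2+\varepsilon\big(Y(|x|)-W(\delta)-\gamma\big).$$

We have $Y(|x|)=\delta x^2/2+(I^{k+1}u)(|x|)$. The last term is of class $C^m$, and its derivatives through order $m$ vanish at $0$. Thus $f'(0)=1$ and (1.3) holds. The bound $|u|\le w$ gives (G) or (H) with $a=\varepsilon$. For small $\varepsilon$ we have $0\le\varepsilon y(s)\le2s$ for all $s\ge0$, which gives (1.5).

Since $Y(1)<W(\delta)+\gamma$, the function $f$ is negative in a neighborhood of $1$ that does not depend on $\varepsilon$. Outside it, $Y(|x|)/(x-1)^2$ is bounded. So $f<0$ on $\mathbb R$ for small $\varepsilon$. □

Combining this expansion with Lemma 2 gives the main result.

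**Theorem 6.** *Let $m\ge4$ in case (G), or $m\ge3$ in case (H). Let $h$ be any closed-form function whose domain contains the vectors (1.6). Then there are a nonempty open interval $J\subset(0,\infty)$ and $\gamma>0$ such that, for each $\delta\in J$,*

$$|h(p(\varepsilon,\delta))-\eta^\star(p(\varepsilon,\delta))|\ge\gamma\varepsilon\quad\text{for all sufficiently small }\varepsilon. \tag{2.21}$$

*Neither $\eta^\star$ nor $\rho$ has closed form. This remains true for their restrictions to $c_3=\dots=c_m=0$, and for their restrictions to positive constants.*

*Proof.* By o-minimality, the limit

$$H(\delta)=\lim_{\varepsilon\downarrow0}\frac{h(p(\varepsilon,\delta))-\frac12}\varepsilon\in[-\infty,\infty]$$

exists for every $\delta>0$. The function $H$ has closed form and is continuous outside a finite set.

If $H=W$ outside that set, then $W$ would have closed form, contrary to Lemma 2. So $H\ne W$ at some point where $H$ is continuous. By (2.2), $W$ is continuous as well. Hence $|H-W|\ge2\gamma$ on some open interval $J$, for some $\gamma>0$. Now (2.19) gives (2.21). In particular, $\eta^\star$ does not have closed form.

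If $\rho$ had closed form, so would

$$h(p)=\sup\{\eta:\rho(p,\eta)\le1\}.$$

By the two parts of Theorem 5, this function has the expansion (2.19), which contradicts (2.21). The assertions about restrictions follow by taking $\kappa=0$ and $\kappa=1$. □

The next result shows that the restriction on $m$ is exact for $W$, and for $\rho$ when $c_3=\dots=c_m=0$.

For $k=1$, let $\hat y_\delta(s)=(\delta s-s^2/2)_+$. For $k=2$, let $\hat y_\delta=y[u]$, where $u=-w$ on $(0,\sigma)$, $u=w$ on $(\sigma,T)$, and $u=0$ afterwards. Here $\sigma=2^{-1/m}T$ and

$$T=(1+\sqrt2)\,\delta\quad(m=2),\qquad T=\Big(\frac\delta{2^{-2/3}-2^{-1}}\Big)^{1/2}\quad(m=3).$$

These choices give $\hat y_\delta(T)=\hat y_\delta'(T)=0$. In all three cases $\hat y_\delta\in K_\delta$ and $\hat y_\delta'\le\delta$. Put $\hat y_0=0$.

**Proposition 7.** *Let $m\in\{2,3\}$ in case (G), or $m=2$ in case (H). Then $W(\delta)=\int_0^1\hat y_\delta$. Suppose also that $c_3=0$ if $m=3$, and put $\delta=(b-c_2)_+/a$. For $\eta>0$, the number $\rho(p,\eta)$ is the least positive zero of*

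$$\varphi(t)=\eta-t+\frac b2t^2-a\int_0^t\hat y_\delta,$$

*and is infinite if there is no such zero. Thus $W$ and this function $\rho$ are semialgebraic.*

*Proof.* We first show that $\hat y_\delta$ is the pointwise least element of $K_\delta$. For $k=1$ this is immediate. For $k=2$, let $y\in K_\delta$ and $D=y-\hat y_\delta$. On $[0,\sigma]$ the function $D$ is convex, with $D(0)=D'(0)=0$, so it is nonnegative. On $[\sigma,T]$ it is concave and nonnegative at both ends. After $T$ it equals $y$. Hence $D\ge0$, and the formula for $W$ follows.

Normalize $F$ as in Theorem 5. For unit vectors $e,e'$ and a functional $\ell$ of norm one, the function

$$z(s)=a^{-1}\big(bs-\ell(G'(se)e')\big)$$

is nonnegative. It has the form (2.20) without the sum. If $\delta>0$, then $(\delta/\delta')z\in K_\delta$. Thus $z\ge\hat y_\delta$ in all cases, and

$$\|G'(x)\|\le\omega(\|x\|),\qquad\omega(s)=bs-a\hat y_\delta(s).$$

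The function $\omega$ is increasing, because $a\delta<b$. By induction, the iterates $\xi_{n+1}=G(\xi_n)$ and $t_{n+1}=\eta+\int_0^{t_n}\omega$, both started at $0$, satisfy $\|\xi_{n+1}-\xi_n\|\le t_{n+1}-t_n$. If $\varphi$ has a least positive zero $t^\star$, then $t_n\uparrow t^\star$, and $F$ has a zero of norm at most $t^\star$.

For the reverse inequality, take

$$f(x)=x-\eta-\frac b2x^2+a\int_0^{|x|}y,\qquad y(s)=\frac1\theta\int_1^{1+\theta}\beta\,\hat y_\delta(s/\beta)\,d\beta.$$

The function $y$ has a continuous control bounded by $w$, and $0\le y(s)\le\delta s$. As in Theorem 5(ii), $f$ is admissible. It is negative for $x\le0$, and tends to $-\varphi$ locally uniformly on $[0,\infty)$ as $\theta\downarrow0$. So if $\varphi>0$ on $[0,r]$, then $f$ has no zero in $[-r,r]$ for small $\theta$. □

**Remark 8.** Suppose that a closed-form condition on $(p,\eta)$, possibly implicit in $\eta$ as in [2], guarantees convergence. Let $h(p)$ be the supremum of the values of $\eta$ that it accepts, or $0$ if there are none. Then $h$ has closed form and $h\le\eta^\star$. For $k\ge3$, Theorem 6 gives $h\le\eta^\star-\gamma\varepsilon$ along an interval of the curves (1.6), for small $\varepsilon$. The theorem makes no assertion about conditions involving infinitely many terms of a majorizing sequence.

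The counterexamples are scalar, so Theorems 5 and 6 also hold if only Hilbert spaces, or only the real line, are allowed. The proof of Theorem 5(i) uses the hypotheses only on the ball of radius $1/\varepsilon$. Hence, for $k\ge3$, the threshold for operators defined on a ball about $x_0$ also has no closed form, as a function of $p$ and the radius.

We have not determined whether $\eta^\star$ itself has closed form when $k\le2$. Also, (2.19) is an asymptotic statement: the value of $\varepsilon_0$ supplied by Lemma 4 is too small for numerical use. □

**Remark 9.** We compare (2.19) with earlier criteria. Along (1.6), condition (1.4) has the threshold

$$\frac12+\varepsilon\Big(\frac\delta2-\frac1{(m+1)!}\Big)+o(\varepsilon).$$

Every $y\in K_\delta$ is at least $(\delta s-s^m/m!)_+$. So $W(\delta)$ is always positive, and it is strictly larger than the coefficient above when $\delta<1/m!$.

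For $m=2$ in case (G), the hypotheses of [2, Lemma 1] imply $(a+c_2)\eta\le2(1-\eta)^2$ when $b=1$. Their first-order coefficient is therefore at most $(\delta-1)/6$. Proposition 7 gives the optimal coefficient, shown in the table. □

**Comparison Table 1.** Coefficient of $\varepsilon$ in the threshold, for $m=2$ in case (G).

| Criterion | $0<\delta\le\frac12$ | $\delta\ge\frac12$ |
|---|---|---|
| Argyros–Hilout [2, Theorem 3] | at most $(\delta-1)/6$ | at most $(\delta-1)/6$ |
| Gutiérrez [8] | $\delta/2-1/6$ | $\delta/2-1/6$ |
| Optimal | $2\delta^3/3$ | $\delta/2-1/6$ |

**Example 10.** Take the data of [2, Example 9]: $m=2$, $a=b=2$, $c_2=1.9$ and $\eta=0.21$, in case (G). The majorizing sequences of [8] and [2] locate a solution within about $0.31395$ and $0.30504$ of $x_0$, respectively. Here $\delta=0.05$, the function $\varphi$ is positive on $[0,0.1]$, and $\varphi(t)=0.21-\frac1{6000}-t+t^2$ for $t\ge0.1$. Proposition 7 gives $\rho=0.29958\ldots$, and no smaller radius is valid for all admissible operators. □

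## REFERENCES

[1] I.K. Argyros, *A Newton–Kantorovich theorem for equations involving m-Fréchet differentiable operators and applications in radiative transfer*, J. Comput. Appl. Math., **131** (2001), pp. 149–159.

[2] I.K. Argyros and S. Hilout, *On Newton's method using recurrent functions under hypotheses up to the second Fréchet derivative*, Rev. Anal. Numér. Théor. Approx., **41** (2012) no. 2, pp. 99–113.

[3] I.K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28** (2012), pp. 364–387.

[4] I.K. Argyros and Á.A. Magreñán, *General convergence conditions of Newton's method for m-Fréchet differentiable operators*, J. Appl. Math. Comput., **43** (2013), pp. 491–506.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[6] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., **85** (1994), pp. 19–56.

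[7] J.A. Ezquerro, D. González and M.Á. Hernández, *A general semilocal convergence result for Newton's method under centered conditions for the second derivative*, ESAIM Math. Model. Numer. Anal., **47** (2013), pp. 149–167.

[8] J.M. Gutiérrez, *A new semilocal convergence theorem for Newton's method*, J. Comput. Appl. Math., **79** (1997), pp. 131–145.

[9] Z. Huang, *A note on the Kantorovich theorem for Newton iteration*, J. Comput. Appl. Math., **47** (1993), pp. 211–217.

[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[11] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, Stanford, 1968.

[12] D.G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[13] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., **31** (1980), pp. 85–99.

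[14] Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin and S. He, *Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints*, arXiv:2403.17675.
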